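# On the Steady-State Error of Adaptive Filters With Dependent Data: An Exact Law for All Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how the steady-state error of an LMS filter can depend on its step size. The data are arbitrary stationary ergodic sequences, the length is arbitrary, and the step size ranges over the whole interval in which the update is nonexpansive. Every normalized filter turns out to be, in steady state, a single-tap filter whose delay has been replaced by a unitary operator that does not depend on the step size. One spectral measure therefore gives the error at all step sizes, and the resulting formula describes exactly the error curves that can occur. Three conclusions follow. 1) Runs at a logarithmic number of step sizes reproduce the error signal at all the others. 2) The least error attainable by combining normalized filters is the geometric mean of the spectrum. 3) Either the classical formula of independence theory is exact at every step size, or some combination of adaptive filters strictly outperforms the Wiener filter.**

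***Index Terms*—Adaptive filter, almost-sure convergence, combination of filters, independence assumption, learning curve, misadjustment, spectral measure.**

## I. Introduction

An adaptive filter with a constant step size never stops adjusting its weights. Its error settles at a level that depends on the step size, and much of the design of the filter consists of predicting that level.

The prediction is well understood when the step size is very small, or when the error of the optimal fixed filter is white and independent of the input. The second condition generally fails in equalization, in the presence of colored noise, and when the plant drifts or is longer than the filter. In this paper we show that all these situations obey one exact law.

### A. Background and Objectives

Nascimento and Sayed [1] asked how a filter performs with larger step sizes and without independence assumptions, and whether simulated learning curves can then be trusted. They studied the convergence rate of noiseless filters and found that almost-sure (a.s.) and mean-square analyses can disagree. Their analysis is most complete for a single tap. For longer filters, they noticed that the determinant of the transition matrix again obeys a single-tap recursion.

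Learning curves are also used to find the steady-state error and to select the step size. For these purposes we show that the reduction to a single tap is exact. We establish the following facts for stationary ergodic data.

1) The time averages of one sample curve and of the true learning curve have the same limit.
2) As a function of the step size, this limit is the error curve of a time-invariant single-tap filter driven by a signal with a certain *hidden spectrum* (Theorem 1). If the regressor norm varies, the statement concerns an explicitly weighted error.
3) Every curve of this form occurs, so the description is complete (Theorem 2).
4) Runs at $K$ step sizes reproduce the error signal throughout a given range of step sizes, with an error exponentially small in $K$ for all data (Theorem 3).
5) The best affine combination of normalized filters is governed by Szegő's formula. It beats the Wiener filter exactly when the classical formula fails (Theorem 4).
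6) For independent noise of a given color, the range of the error over all inputs can be found exactly (Theorem 5).

Earlier work has followed several routes. Independence theory [2], [3] has been justified for small step sizes [4], [5], and there are asymptotic theories for long filters [6], [7]. Exact expectation analysis [8], [9] allows any step size but is feasible only for a few taps. Worst-case analyses [10], [11] allow any data and give upper bounds. A transfer-function description is available for sinusoidal inputs [12] and has been used as an approximation for other inputs [13]. That LMS sometimes outperforms the Wiener filter is also known [14], [15]. Combinations of filters were analyzed for white independent noise in [16], [17].

The closest work is the feedback analysis of Sayed and Rupp [18], together with the energy-conservation method that grew from it [19]. It writes LMS as a lossless system in a memoryless feedback loop, and identity (8) below is a form of that energy relation. The step taken here is to let the lossless system act on random variables. It then becomes a single operator, unitary in the normalized case, which can be diagonalized once for all step sizes. Its construction uses a.s. stability and requires no moments of the weights.

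## II. Definitions and Motivation

### A. Data Model

The LMS filter of length $M$ is

$$e_\mu(n)=y(n)-\mathbf x_n^T\mathbf w_{n-1},\qquad \mathbf w_n=\mathbf w_{n-1}+\mu\,\mathbf x_n e_\mu(n),\tag{1}$$

with a deterministic $\mathbf w_0$ that is the same for all step sizes. Throughout, $0<\mu<2$ and $s\triangleq1-\mu$.

We assume that $\{\mathbf x_n,y(n)\}_{n\in\mathbb Z}$ is real, jointly stationary and ergodic, with

$$\|\mathbf x_n\|\le1,\qquad Ey(n)^2<\infty .$$

We take $R=E\mathbf x_n\mathbf x_n^T$ to be invertible, since otherwise we may work in its range. No model linking $y(n)$ to $\mathbf x_n$ is assumed.

Any LMS filter with bounded regressors takes this form after scaling. We call the data *normalized* if $\|\mathbf x_n\|=1$. This case includes delay lines with constant-modulus input. It also includes the NLMS filter for data $\{\mathbf u_n,d(n)\}$, on setting $\mathbf x_n=\mathbf u_n/\|\mathbf u_n\|$ and $y(n)=d(n)/\|\mathbf u_n\|$. There, $e_\mu(n)$ is the error divided by $\|\mathbf u_n\|$.

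The Wiener filter, its residual and its error are

$$\mathbf w_*=R^{-1}E\mathbf x_ny(n),\qquad v(n)=y(n)-\mathbf x_n^T\mathbf w_*,\qquad J_*=Ev(n)^2 .$$

### B. Steady-State Error

We study

$$J(\mu)\triangleq\lim_{N\to\infty}\frac1N\sum_{n=1}^N\frac{2-\mu\|\mathbf x_n\|^2}{2-\mu}\,e_\mu(n)^2 .\tag{2}$$

For normalized data the weight equals one, and $J$ is the steady-state mean-square error. In general, the weight is the one that appears in the variance relation of [19]. When $v$ is iid with zero mean and independent of the input, that relation reads

$$J(\mu)=\frac{2J_*}{2-\mu}.\tag{3}$$

We call (3) the *classical formula*.

### C. An Example

Let $\mathbf x_n=[a(n)\ \ a(n-1)]^T$, where the $a(n)=\pm1/\sqrt2$ are iid and equiprobable. Let $v$ be Gaussian and independent of the input, with zero mean and covariance $J_*\alpha^{|k|}$, $0<\alpha<1$. We will show that

$$J(\mu)=\frac{2J_*}{2-\mu}\cdot\frac1{1-\mu^2\alpha^2/4}.\tag{4}$$

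At every step size, this filter is worse than the Wiener filter and worse than (3) predicts. Nevertheless, for $\alpha=0.9$, fixed affine combinations of such filters reach errors below $0.82J_*$. Both effects have the same cause.

## III. Theoretical Analysis in the Scalar Case

Let $M=1$ and $\mathbf x_n\equiv1$. Then (1) is time invariant, and $v(n)=y(n)-Ey(n)$. Apart from an exponentially decaying transient, $e_\mu$ is obtained from $v$ through

$$H_\mu(z)=\frac{1-z}{1-sz},$$

where $z$ denotes the unit delay. For $z=e^{i\theta}\neq1$,

$$\frac1{H_\mu}=\frac{2-\mu}2+i\,\frac\mu2\cot\frac\theta2,\qquad 2\operatorname{Re}H_\mu=(2-\mu)|H_\mu|^2 .\tag{5}$$

If $m$ is the spectral measure of $v$, the ergodic theorem gives

$$J(\mu)=\int|H_\mu(e^{i\theta})|^2\,dm(\theta)=\int\frac{4\,dm(\theta)}{(2-\mu)^2+\mu^2\cot^2(\theta/2)} .\tag{6}$$

Call a measure on the circle *admissible* if it is finite, nonnegative and even, and has no atom at $\theta=0$.

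Every admissible measure is the spectral measure of a zero-mean ergodic process. For its continuous part, take a Gaussian process, which is weakly mixing [20]. For its atoms $\pm\theta_j$, add an independent process $\sum_jA_j\cos(n\theta_j+\phi_j)$ with suitable amplitudes. Here $(\phi_j)$ has Haar distribution on the closed subgroup of the torus generated by $(\theta_j)$. This rotation is ergodic, and so is its product with a weakly mixing system. We have shown the following.

*Lemma 1—Single-Tap Curves:* For every admissible $m$, the function (6) is the error curve of a normalized single-tap filter. □

## IV. Theoretical Analysis in the Vector Case

For general regressors, (1) is a random time-variant system and has no transfer function. We now show that (6) holds nonetheless.

### A. Behavior of a Sample Curve

This subsection is deterministic and uses only $\|\mathbf x_n\|\le1$. Collect each signal over $1\le n\le N$ into a column vector. Let $G$ be the strictly lower triangular matrix with $G_{nk}=\mathbf x_n^T\mathbf x_k$ for $n>k$, and let $e_0(n)=y(n)-\mathbf x_n^T\mathbf w_0$. Summing the updates in (1) gives $(I+\mu G)e_\mu=e_0$.

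Define $T=G(I+G)^{-1}$. Then $I-T=(I+G)^{-1}$ and $I+\mu G=(I-sT)(I+G)$, so that

$$e_\mu=H_\mu(T)\,e_0 .\tag{7}$$

The vector $Tf$ is the output $\mathbf x_n^T\mathbf w_{n-1}$ of the filter with $\mu=1$, zero initial weights and desired signal $f$. Since $T$ is causal, it also acts on infinite sequences.

Put $g=(I-T)f$, so that $f=(I+G)g$ and $Tf=Gg$. Then

$$\|f\|^2-\|Tf\|^2=g^T(I+G+G^T)g=\Big\|\sum_{n=1}^Ng(n)\mathbf x_n\Big\|^2+\sum_{n=1}^N(1-\|\mathbf x_n\|^2)g(n)^2 .\tag{8}$$

Hence $\|T\|\le1$. For $-1<a<1$, let $b_a(z)=(z-a)/(1-az)$. The identity

$$\|(I-aT)f\|^2-\|(T-aI)f\|^2=(1-a^2)\big(\|f\|^2-\|Tf\|^2\big)$$

shows that $\|b_a(T)\|\le1$. Finally, $(2-\mu)H_\mu=1-b_s$. We collect these facts.

*Lemma 2—Finite Records:* Relation (7) holds with a matrix $T$ that does not depend on $\mu$. For every $N$, we have $\|T\|\le1$, $\|b_a(T)\|\le1$ and $\|H_\mu(T)\|\le2/(2-\mu)$. □

### B. The Hidden Delay

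Realize the data on a probability space with an invertible, measure-preserving, ergodic shift $\tau$. Write $\mathbf x,y,v$ for the variables at time zero, and let $\mathcal H$ be the space of real square-integrable random variables. For $f\in\mathcal H$, let $[f]$ be the sequence $f(n)=f\circ\tau^n$, $n\ge1$. Call a sequence *null* if the time average of its square tends to zero.

The next lemma is proved in Appendix A.

*Lemma 3—The Hidden Delay:* There is a linear contraction $U$ on $\mathcal H$, built from the regressors alone, with the following properties for all $f\in\mathcal H$.

a) The sequence $T[f]-[Uf]$ is a.s. null.

b) $Ef^2-E(Uf)^2=E\big[(1-\|\mathbf x\|^2)(f-Uf)^2\big]$.

c) $Uf=f$ if, and only if, $f=\mathbf x^T\mathbf w$ for a constant vector $\mathbf w$.

d) The adjoint of $U$ is the corresponding operator for the time-reversed data. For normalized data, $U$ is unitary. □

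In the setting of Section III, $U$ is the unit delay.

### C. The Spectral Law

*1) Existence of the Steady State:* Define

$$\varepsilon_\mu=H_\mu(U)v\in\mathcal H .$$

We have $e_0=[f]$ with $f=y-\mathbf x^T\mathbf w_0$. By Lemma 3c),

$$(I-sU)\varepsilon_\mu=(I-U)v=(I-U)f .$$

By (7) and Lemma 3a), the sequence

$$(I-sT)\big(e_\mu-[\varepsilon_\mu]\big)=(I-T)[f]-(I-sT)[\varepsilon_\mu]$$

is therefore a.s. null. Since $\|(I-sT)^{-1}\|\le1/(1-|s|)$ for every $N$, the sequence $e_\mu-[\varepsilon_\mu]$ is a.s. null too.

By the ergodic theorem, the time averages of $e_\mu e_{\mu'}$, $ve_\mu$ and $\|\mathbf x_n\|^2e_\mu^2$ converge a.s. to $E\varepsilon_\mu\varepsilon_{\mu'}$, $Ev\varepsilon_\mu$ and $E\|\mathbf x\|^2\varepsilon_\mu^2$. By Lemma 2, these averages are bounded by a constant times the time average of $e_0^2+v^2$, which is uniformly integrable. They therefore converge in $L^1$ as well.

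*2) Reduction to a Correlation:* Put $p=(I-sU)^{-1}v$ and $q=Up$, so that $v=p-sq$ and $\varepsilon_\mu=p-q$. We have

$$2(p-sq)(p-q)=(1+s)(p-q)^2+(1-s)(p^2-q^2).$$

Taking expectations and using Lemma 3b) gives

$$2Ev\varepsilon_\mu=E\big[(2-\mu\|\mathbf x\|^2)\varepsilon_\mu^2\big]=(2-\mu)J(\mu).\tag{9}$$

*3) The Measure:* By Sz.-Nagy's dilation theorem [21], there is a unitary operator $V$ on a Hilbert space containing the complexification of $\mathcal H$ such that $U^kf=PV^kf$ for $f\in\mathcal H$ and $k\ge0$. Here $P$ is the orthogonal projection onto that complexification. For normalized data we take $V=U$.

Let $m$ be the spectral measure of $V$ at $v$, so that

$$m_k\triangleq\int e^{ik\theta}dm=E[v\,U^kv],\qquad k\ge0 .\tag{10}$$

We call $m$ the *hidden spectrum*. Its mass is $J_*$, and it is even because its moments are real.

By the mean ergodic theorem, $m(\{0\})=\lim K^{-1}\sum_{k<K}m_k$ is the squared norm of the projection of $v$ on the fixed space of $U$. This projection vanishes by Lemma 3c), since $E\mathbf xv=0$. Thus $m$ is admissible.

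If $F$ has real coefficients and is analytic on a neighborhood of the closed unit disc, then $F(U)v=PF(V)v$. Hence

$$E[v\,F(U)v]=\int F\,dm,\qquad E\big(F(U)v\big)^2\le\int|F|^2dm,\tag{11}$$

with equality in the second relation for normalized data. Taking $F=H_\mu$ in the first relation, and using (9) and (5), we obtain (6).

*4) Uniqueness:* Expanding $H_\mu$ gives

$$\frac{2-\mu}2J(\mu)=J_*-\mu\sum_{k\ge1}(1-\mu)^{k-1}m_k .\tag{12}$$

So $J$ is analytic, and its values on one interval determine it on $(0,2)$. Dominated convergence in (6) gives $J(0+)=J_*$, and (12) then determines every $m_k$. This proves our main result.

*Theorem 1—Spectral Law:* Under the assumptions of Section II-A, the limit (2) exists a.s. and in $L^1$ for every $\mu\in(0,2)$, and does not depend on $\mathbf w_0$. There is an admissible measure $m$ of mass $J_*$ such that

$$J(\mu)=\int\frac{4\,dm(\theta)}{(2-\mu)^2+\mu^2\cot^2(\theta/2)}\qquad\text{for all }0<\mu<2 .$$

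The measure is given by (10), and is determined by the values of $J$ on any interval. □

Because the convergence is both a.s. and in $L^1$, the disagreement found in [1] for convergence rates does not affect time-averaged errors in this range of step sizes. The hidden spectrum can also be measured from one record: by Lemma 3a), $m_k$ is the time-averaged product of $v$ with the output of a cascade of $k$ unit-step filters driven by $v$. By Lemma 3d), reversing the data in time leaves the whole curve $J$ unchanged.

### D. The Converse

Lemma 1 shows that no further restriction on $J$ holds in general. Even fixing the input restricts it very little.

Given normalized regressors, let $\eta(n)$ be iid standard Gaussian variables independent of them, and put $\eta=\eta(0)$. The joint system is ergodic. For $k\ge1$, the variable $U^k\eta$ depends only on the regressors and on $\eta(j)$, $j<0$ (see (19) below), so it is orthogonal to $\eta$. Since $U$ is unitary, $\{U^k\eta\}_{k\in\mathbb Z}$ is an orthonormal family. It is orthogonal to the fixed space of $U$ because $\eta$ is.

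Let $S\ge0$ be even and integrable, let $a_k$ be the Fourier coefficients of $\sqrt S$, and set $y=\sum_ka_kU^k\eta$. Then $v=y$ and $m_j=\sum_ka_ka_{k+j}$. Hence $dm=S\,d\theta/2\pi$.

*Theorem 2—All Possible Curves:* A function on $(0,2)$ is the error curve of some filter if, and only if, it has the form (6) with $m$ admissible. Moreover, for any prescribed normalized input of any length, every absolutely continuous admissible $m$ occurs for some desired signal. □

In particular, $J$ can have any number of local minima. If $m\neq0$ has finite support, then $J(\mu)=J_*(1+\mu+O(\mu^2))$ increases near zero. Adding heavy atoms close enough to $\theta=0$ raises $J(0+)$ while changing $J$ arbitrarily little on a given compact interval. This creates a new local minimum, and the step can be repeated.

## V. Consequences of the Spectral Law

### A. From a Few Step Sizes to All of Them

Let $s'=1-\mu'$. By (7), $e_{\mu'}=(I-sT)(I-s'T)^{-1}e_\mu$, and

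$$\frac{1-sz}{1-s'z}=\frac{1-ss'+(s'-s)\,b_{s'}(z)}{1-s'^2}.$$

By Lemma 2, the matrix taking $e_\mu$ to $e_{\mu'}$ has norm at most $(1-ss'+|s'-s|)/(1-s'^2)$. This bound equals $\mu/\mu'$ if $\mu'<\mu$, and $(2-\mu)/(2-\mu')$ if $\mu'>\mu$.

Now fix distinct step sizes $\mu_j=1-s_j$, $1\le j\le K$. Write

$$b=\prod_jb_{s_j}=\frac pq,\qquad p(z)=\prod_j(z-s_j),\qquad q(z)=\prod_j(1-s_jz).$$

The polynomial $p-b(s)q$ vanishes at $s$. Reversing its coefficients shows that $q-b(s)p$ is $1-sz$ times a polynomial of degree less than $K$. The $K$ linearly independent functions $1/(1-s_jz)$ span the quotients of such polynomials by $q$. There are therefore real numbers $c_j$, depending only on the step sizes, with

$$\frac1{1-sz}-\sum_j\frac{c_j}{1-s_jz}=\frac{b(s)\,b(z)}{1-sz}.\tag{13}$$

This interpolation identity is classical, and its use for approximating resolvents is familiar from rational Krylov methods [22]. Multiplying by $1-z$ and substituting $T$ gives

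$$e_\mu-\sum_jc_je_{\mu_j}=b(s)\,b(T)\,e_\mu,\qquad\|b(T)\|\le1 .$$

The factor $|b(s)|$ is optimal. Use Lemma 1 with $dm=(|1-e^{i\theta}|^2+\delta)^{-1}d\theta/2\pi$. Let $N\to\infty$ and then $\delta\to0$. The time-averaged Gram matrix of the error signals tends to that of the functions $1/(1-sz)$ and $1/(1-s_jz)$ in $L^2(d\theta/2\pi)$. The right side of (13) vanishes at each $s_j$, so by Cauchy's formula it is orthogonal to each $1/(1-s_jz)$. It is thus the least-squares residual, and its relative norm is $|b(s)|$.

*Theorem 3—Interpolation in the Step Size:* For every data record with $\|\mathbf x_n\|\le1$ and every $N$, the quantity $\mu\|e_\mu\|$ is nondecreasing in $\mu$, and $(2-\mu)\|e_\mu\|$ is nonincreasing. Moreover,

$$\Big\|e_\mu-\sum_{j=1}^Kc_je_{\mu_j}\Big\|\le\beta(\mu)\,\|e_\mu\|,\qquad\beta(\mu)=\prod_{j=1}^K\frac{|\mu-\mu_j|}{\mu+\mu_j-\mu\mu_j}.\tag{14}$$

No smaller factor is valid for all records, even if the $c_j$ may depend on the record. □

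This theorem concerns the unweighted error and includes the transient. With $t=(2-\mu)/\mu$, we have $\beta=\prod_j|t-t_j|/(t+t_j)$, and minimizing its maximum over an interval is Zolotarev's problem. If the endpoints of the $t$-interval have ratio $\kappa$, the optimal nodes satisfy [23]

$$\max\beta\le2\exp\Big(-\frac{\pi^2K}{2\ln(4\kappa)}\Big).$$

For example, ten runs on the same record reproduce the error signal for every $\mu\in[0.001,1]$ to within 1% in root-mean-square value, whatever the data and the filter length.

### B. Combinations of Filters

Combine the outputs of several filters with fixed real weights $c_j$ that sum to one. The steady-state error is $\sum_jc_j\varepsilon_{\mu_j}$. Let $J_\infty$ be the infimum of its unweighted mean square over all finite sets of step sizes and all such weights.

By (5), on the unit circle,

$$(\mu+\mu'-\mu\mu')H_\mu\overline{H_{\mu'}}=\mu H_\mu+\mu'\overline{H_{\mu'}} .$$

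For normalized data, integrating against $m$ and using (9) and (11) gives

$$E\varepsilon_\mu\varepsilon_{\mu'}=\frac{\mu(2-\mu)J(\mu)+\mu'(2-\mu')J(\mu')}{2(\mu+\mu'-\mu\mu')}.\tag{15}$$

Thus the errors of the individual filters determine the error of every combination.

To find $J_\infty$, write $\sum_jc_jH_{\mu_j}=(1-z)F(z)$, where $F=\sum_jc_j/(1-s_jz)$ and $F(0)=1$. Divided differences in $s$ near zero show that these functions approximate, uniformly on the closed disc, every real polynomial with constant term one. The reverse approximation follows from Taylor's series.

Szegő's theorem [24] states that, for a finite measure $\rho$ whose absolutely continuous part is $\rho'\,d\theta/2\pi$,

$$\inf_{F(0)=1}\int|F|^2d\rho=\exp\int\ln\rho'\,\frac{d\theta}{2\pi},$$

the infimum being over polynomials. Real coefficients suffice when $\rho$ is even. We apply this to $d\rho=|1-z|^2dm$ and use $\int\ln|1-e^{i\theta}|\,d\theta=0$. If $S\,d\theta/2\pi$ is the absolutely continuous part of $m$, then (11) yields

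$$J_\infty\le\exp\int_{-\pi}^{\pi}\ln S(\theta)\,\frac{d\theta}{2\pi},\tag{16}$$

with equality for normalized data.

By Jensen's inequality, the right side is strictly less than $J_*$ unless $m$ is flat, that is, unless $dm=J_*\,d\theta/2\pi$. If $m$ is flat, then $Ev\varepsilon_\mu=J_*H_\mu(0)=J_*$, which gives (3). Every combination then has correlation $J_*$ with $v$, so its mean square is at least $J_*$ by the Cauchy–Schwarz inequality. Conversely, if (3) holds on an interval, then $m$ is flat by the uniqueness in Theorem 1. We have proved the following.

*Theorem 4—Limit of Combinations:* The bound (16) holds, with equality for normalized data. Exactly one of two cases occurs.

1) The hidden spectrum is flat, the classical formula (3) holds at every step size, and $J_\infty=J_*$.
2) The classical formula holds only at isolated step sizes, if any, and some finite combination of LMS filters has a mean-square error strictly below $J_*$. □

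A departure from the classical formula in either direction can therefore be turned into a gain over the Wiener filter.

### C. Independent Colored Noise

Suppose now that the color of the noise is known but the input is not. Let $\mathcal S_\mu$ be the set of functions $\psi(\zeta)=\sum_{k\ge0}\psi_k\zeta^k$ with real coefficients that are analytic and bounded by one in the unit disc and satisfy $\psi(0)=1-\mu$. The next result is proved in Appendix B.

*Theorem 5—Best and Worst Inputs:* Fix $\mu$. Let $v$ have zero mean and an absolutely summable covariance $r(k)$, and be independent of the regressors. Then

$$J(\mu)=\frac2{(2-\mu)^2}\Big(r(0)+\sum_{k\ge0}\psi_kr(k)\Big)\tag{17}$$

for some $\psi\in\mathcal S_\mu$ that does not depend on $r$. Conversely, for Gaussian noise with covariance $r$ and any $\psi\in\mathcal S_\mu$, the right side of (17) is a limit of values of $J(\mu)$ produced by normalized sinusoidal regressors. □

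For $r(k)=J_*\alpha^{|k|}$, the sum in (17) is $J_*\psi(\alpha)$. Schwarz's lemma, applied to $b_s\circ\psi$, then gives the sharp bounds

$$\frac{1-\alpha}{1-(1-\mu)\alpha}\le\frac{J(\mu)}{2J_*/(2-\mu)}\le\frac{1+\alpha}{1+(1-\mu)\alpha},\tag{18}$$

valid for every input and every filter length.

### D. The Example Revisited

In Section II-C, the signs $\sigma_n=2a(n)a(n-1)$ are iid, and $\mathbf x_n=a(n)[1\ \ \sigma_n]^T$ lies along one of two orthogonal directions. For $k\ge1$, the $(n,n-k)$ entry of $H_\mu(T)$ is

$$-\mu\,\mathbf x_n^T(I-\mu\mathbf x_{n-1}\mathbf x_{n-1}^T)\cdots(I-\mu\mathbf x_{n-k+1}\mathbf x_{n-k+1}^T)\,\mathbf x_{n-k}.$$

It vanishes unless $\sigma_{n-k}=\sigma_n$. In that case it equals $-\mu\sigma_n$ times one factor for each $n-k<j<n$. The factor is $s\sigma_n$ if $\sigma_j=\sigma_n$, and $-\sigma_n$ otherwise.

Given $\sigma_n$, the mean of the entry is therefore $(-\mu\sigma_n/2)^k$. Averaging over $\sigma_n$ and summing against the noise covariance, as in Appendix B, gives

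$$Ev\varepsilon_\mu=\frac{J_*}{1-\mu^2\alpha^2/4}=\frac{J_*}2\big(H_\mu(p_+)+H_\mu(p_-)\big),\qquad p_\pm=\frac{\pm\alpha}{2\pm\alpha}.$$

With (9), this proves (4). By uniqueness, the hidden spectrum is a mixture of two Poisson kernels:

$$S(\theta)=\frac{J_*}2\sum_\pm\frac{1-p_\pm^2}{|1-p_\pm e^{i\theta}|^2}=J_*\frac{(1-p_+p_-)\big(1+p_+p_--(p_++p_-)\cos\theta\big)}{|1-p_+e^{i\theta}|^2\,|1-p_-e^{i\theta}|^2}.$$

The denominator has geometric mean one, and $A-B\cos\theta$ has geometric mean $(A+\sqrt{A^2-B^2})/2$. Hence

$$J_\infty=J_*\left(\frac{2(1+\sqrt{1-\alpha^2})}{4-\alpha^2}\right)^2 .$$

This is about $0.81J_*$ for $\alpha=0.9$, and tends to $4J_*/9$ as $\alpha\to1$.

## VI. Concluding Remarks

The filter length, the input and all dependence in the data enter the steady-state error curve through a single measure. Independence theory corresponds to the case in which this measure is flat. Any other shape can be exploited by combining step sizes.

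The results have three limits. They concern the range $\mu\sup\|\mathbf x_n\|^2<2$ and do not reach the regime, exhibited in [1], in which the mean square diverges while sample curves converge. They concern time averages of learning curves rather than their values at single instants. Finally, when the regressor norm varies, the exact law applies to the weighted error (2). For the unweighted error it gives $(1-\mu/2)J(\mu)\le E\varepsilon_\mu^2\le J(\mu)$.

## Appendix A

We prove Lemma 3. The ergodic theorems used here can be found in [25]. Let $Q_n=I-\mathbf x_n\mathbf x_n^T$.

*Almost-sure stability.* We have

$$\|Q_n\mathbf w\|^2=\|\mathbf w\|^2-(2-\|\mathbf x_n\|^2)(\mathbf x_n^T\mathbf w)^2 .$$

Thus $\|Q_n\|\le1$, and a vector whose norm is preserved by $Q_N\cdots Q_1$ is orthogonal to $\mathbf x_1,\dots,\mathbf x_N$. Since $N^{-1}\sum_{n\le N}\mathbf x_n\mathbf x_n^T\to R$, these vectors span $\mathbb R^M$ with positive probability for some $N$. For this $N$ we have $E\ln\|Q_N\cdots Q_1\|<0$, the value $-\infty$ being allowed.

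Kingman's subadditive theorem, applied to $\tau$ and to $\tau^{-1}$, now shows that $\|Q_n\cdots Q_1\|$ and $\|Q_0\cdots Q_{-n}\|$ decay exponentially a.s.

*Definition of $U$ and part a).* For $f\in\mathcal H$ we have $f(-k)/k\to0$ a.s. We may therefore define

$$\mathbf W_n=\sum_{k\ge0}Q_n\cdots Q_{n-k+1}\,\mathbf x_{n-k}f(n-k),\qquad Uf=\mathbf x_0^T\mathbf W_{-1},\tag{19}$$

where the empty product is $I$ and the series converges a.s. The sequence $\mathbf W_n$ is stationary and satisfies

$$\mathbf W_n=Q_n\mathbf W_{n-1}+\mathbf x_nf(n).$$

The weights $\mathbf w_n$ of the unit-step filter with desired signal $f$ and zero initial condition obey the same recursion. Hence $\mathbf W_n-\mathbf w_n=Q_n\cdots Q_1\mathbf W_0\to0$ a.s. The sequence $T[f]-[Uf]$ thus tends to zero, which gives a).

Since $\|T\|\le1$, the ergodic theorem for nonnegative functions gives $E(Uf)^2\le Ef^2$. So $U$ is a contraction on $\mathcal H$.

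*Part b).* Divide (8) by $N$. The first term on the right becomes $\|\mathbf w_N\|^2/N$. It tends to zero in probability, because $\mathbf W_N$ has a fixed distribution and $\mathbf W_N-\mathbf w_N\to0$. By a), the remaining terms converge a.s. to the terms of b).

*Part c).* If $f=\mathbf x^T\mathbf w$, the $n$th entry of $(I-T)[f]$ is $\mathbf x_n^TQ_{n-1}\cdots Q_1\mathbf w$, which tends to zero. So $[f-Uf]$ is null and $Uf=f$.

Conversely, suppose $Uf=f$. The recursion gives $\mathbf W_0-\mathbf W_{-1}=\mathbf x(f-Uf)=0$. By ergodicity, $\mathbf W_{-1}$ is a constant $\mathbf w$, and $f=\mathbf x^T\mathbf w$.

*Part d).* Let $\check U$ be constructed in the same way from $\tau^{-1}$. On the window $1\le n\le N$, the matrix $T^T=G^T(I+G^T)^{-1}$ describes the unit-step filter run backward from time $N$. By stationarity and a) for the reversed data,

$$N^{-1}\big\|T^T[g]-[\check Ug]\big\|^2\to0$$

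in probability for each $g\in\mathcal H$. Passing to the limit in $N^{-1}[g]^TT[f]$ in two ways gives $E[g\,Uf]=E[f\,\check Ug]$. Thus $U^*=\check U$.

For normalized data, b) shows that both $U$ and $\check U$ are isometries, so $U$ is unitary. □

## Appendix B

We prove Theorem 5. Consider

$$\Psi=(2-\mu)H_\mu(T)-I=-b_s(T).$$

This matrix is lower triangular, has diagonal entries $s$, and has norm at most one. Its $(n,n-k)$ entry is a fixed function of $\mathbf x_{n-k},\dots,\mathbf x_n$. Hence, for every $N$, $E\Psi$ is a lower triangular Toeplitz contraction with entries $\psi_0=s,\psi_1,\psi_2,\dots$. By Schur's criterion [26], this property is equivalent to $|\psi|\le1$ in the disc. So $\psi\in\mathcal S_\mu$.

Take $\mathbf w_0=\mathbf w_*$, so that $e_0=[v]$. Independence gives

$$\frac{2-\mu}N\,E\sum_{n=1}^Nv(n)e_\mu(n)=r(0)+\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\psi_kr(k).$$

Letting $N\to\infty$ and using (9) proves (17).

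For the converse, let $\psi\in\mathcal S_\mu$ and put $\varphi=-b_s\circ\psi$. Then $\psi=-b_s\circ\varphi$, $\varphi(0)=0$ and $|\varphi|<1$. The function $(1+\varphi)/(1-\varphi)$ has positive real part and real coefficients. By Herglotz's theorem [26], there is a probability measure $\lambda$ on $[0,\pi]$ with

$$\frac{\varphi(\zeta)}{1-\varphi(\zeta)}=\sum_{k\ge1}\gamma_k\zeta^k,\qquad\gamma_k=\int\cos k\omega\,d\lambda(\omega).$$

Suppose first that $\lambda=\sum_j\lambda_j\delta_{\omega_j}$ has finite support, and that $\pi$ and the $\omega_j$ are rationally independent. Form $\mathbf x_n$ by stacking the pairs

$$\sqrt{\lambda_j}\,\big[\cos(n\omega_j+\phi_j)\ \ \sin(n\omega_j+\phi_j)\big]^T$$

with independent uniform phases $\phi_j$. These regressors are normalized and ergodic. They are jointly ergodic with the Gaussian noise, which is mixing.

Since $\mathbf x_n^T\mathbf x_{n-k}=\gamma_k$, the matrices $G$, $T$ and $\Psi$ are Toeplitz with symbols $\varphi/(1-\varphi)$, $\varphi$ and $\psi$. Thus (17) holds with the given $\psi$.

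A general $\lambda$ is a weak limit of such measures. Each $\psi_k$ is a polynomial in $\gamma_1,\dots,\gamma_k$ and satisfies $|\psi_k|\le1$. Since $r$ is absolutely summable, dominated convergence completes the proof. □
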